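# Exact Maximization over Distributive Lattices: Weighted and Valuated Poset Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted matroid intersection and its valuated generalization are among the most general maximization problems for set functions that can be solved exactly. On distributive lattices, Tardos proved an intersection theorem in 1990, but it concerns cardinality only. We extend the weighted and valuated theory to all finite distributive lattices, given as the ideals of a poset on $n$ elements.

We define M$^\natural$-concave functions on such lattices. The real-valued ones are DR-submodular, and they are exactly the functions that the Greedy algorithm maximizes after any order-reversing weights are added. Given value oracles for two M$^\natural$-concave functions and a point where both are finite, we maximize their sum with $O(n^3)$ oracle calls and $O(n^4)$ operations. Optimality is certified by a weight splitting.

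For two poset matroids on the same poset, this solves the intersection problem with order-reversing weights in strongly polynomial time. It also yields an explicit linear program that is exact for all such weights, and a $(\frac12-\varepsilon)$-approximation for nonnegative monotone DR-submodular objectives. On antimatroids and on convex geometries, the two standard relaxations of distributivity, we show that even unweighted intersection is NP-hard.

## 1 Introduction

A matroid is a down-closed family of sets over which the Greedy algorithm maximizes every linear function. Linear functions can also be maximized in polynomial time over the intersection of two matroids. This result comes with a linear description [5] and with a certificate that splits the weights between the two matroids [7]. Murota [15] extended the algorithm and the certificate to nonlinear objectives. In current terminology, he solved

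$$\max\{f_1(S)+f_2(S) : S\subseteq N\}$$

for M$^\natural$-concave functions $f_1,f_2$. These form a class of submodular functions, known in economics as gross substitutes valuations.

Suppose now that the elements have prerequisites, described by a poset $P=(N,\preceq)$. The admissible sets are then the ideals of $P$. They form a distributive lattice $\mathcal D(P)$, and every finite distributive lattice arises in this way. The counterparts of matroids are *poset matroids*.

Gottschalk and Peis [9] began the study of submodular maximization in this setting. They identified diminishing returns (DR) along the order as the property that makes approximation possible. For a linear function $w$, this property says that $w$ is *consistent*: $x\preceq y$ implies $w(x)\ge w(y)$. They also pointed out that no polyhedral description of poset matroids was known, and they gave evidence that distributive lattices admit no easy reduction to sets.

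We ask whether the exact theory survives on distributive lattices, and we show that it does.

### 1.1 Our results

All functions are given by value oracles, and $n=|N|$.

*The functions that Greedy solves.* We define M$^\natural$-concavity on $\mathcal D(P)$ by an exchange property. A function $f$ with down-closed domain has this property if and only if Greedy maximizes $f+w$ for every consistent $w$ (Theorem 3).

*The intersection theorem.* Our main result is Theorem 5. Starting from any ideal where both are finite, the sum of two M$^\natural$-concave functions on $\mathcal D(P)$ can be maximized in strongly polynomial time. An ideal is optimal if and only if it maximizes both $f_1-\pi$ and $f_2+\pi$ for some linear $\pi$. As a consequence, trading networks with prerequisites and M$^\natural$-concave valuations have equilibrium prices.

*Weighted intersection and a linear description.* For two poset matroids on $P$ and consistent weights, a heaviest common independent ideal can be found in strongly polynomial time. We give an explicit system of rank inequalities for each poset matroid. For consistent weights, the union of two such systems has an integral optimum. If the weights are integers, so does its dual (Theorem 10). Without consistency, the problem is NP-hard already for one uniform poset matroid.

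*DR-submodular objectives.* For nonnegative monotone DR-submodular functions and two poset matroids on $P$, we obtain a $(\frac12-\varepsilon)$-approximation for every fixed $\varepsilon>0$ (Theorem 11). The guarantee in [9] is $\frac13$.

*Hardness beyond distributive lattices.* Ideals are defined by rules of the form "$e$ requires $x$". With rules "$e$ requires $x$ or $y$", or with rules "$x$ and $y$ together require $e$", unweighted intersection becomes NP-hard (Theorem 12).

### 1.2 Related Work

Poset matroids, or distributive supermatroids, go back to Dunstan, Ingleton and Welsh [4]. Faigle [6] showed that Greedy optimizes consistent weights over one poset matroid. Barnabei, Nicoletti and Pezzoli [1] proved a symmetric exchange property for their bases, on which our exchange axiom is modelled.

The closest earlier result is the intersection theorem of Tardos [19]. It treats the maximum cardinality problem for two poset matroids on the same poset. She also proved NP-hardness when the two orders differ. Peled and Srinivasan [17] gave an augmenting path algorithm for the related problem of finding a largest poset matching. We know of no earlier exact algorithm or min-max theorem for the weighted or the valuated problem.

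Maehara and Nakashima [12] connected supermatroid rank functions with DR-submodularity. They also showed that Greedy maximizes a single valuated supermatroid on an atomic modular lattice. The only distributive lattices of that kind are Boolean. Maehara, Nakashima and Yamaguchi [13] approximate DR-submodular maximization under knapsack constraints that respect the order. Matroids on convex geometries were introduced in [8]. Intersecting a matroid with a general greedoid is known to be NP-hard [14]. In our hardness result, both constraints are supermatroids on the same lattice.

Several of our arguments adapt ideas for set functions. Valuated matroids and their Greedy characterization are due to Dress and Wenzel [3]. For local and Greedy characterizations of M$^\natural$-concave set functions, see [2, 16, 18]. We use Murota's exchange graph and a version of his unique-max lemma [15]. Cutting a long exchange into short pieces follows Lee, Sviridenko and Vondrák [11], who obtained $\frac12-\varepsilon$ for two ordinary matroids. Equilibria in trading networks without prerequisites are treated in [10].

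Two difficulties do not occur for sets. First, the exchange graph sees only the boundary of the current ideal, so its potentials have to be extended to the whole poset. Second, a cycle may delete a prerequisite of an element that it adds. Lemma 6 resolves the first difficulty, and Lemmas 7 and 8 resolve the second.

Section 2 fixes terminology. Section 3 treats one function and Section 4 the sum of two. Section 5 contains the applications to poset matroids, and Section 6 the hardness result.

## 2 Preliminaries

We write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $w(S)$ for $\sum_{e\in S}w(e)$. Functions take values in $\mathbb R\cup\{-\infty\}$. The set $\operatorname{dom}f$ on which $f$ is finite is always assumed to be nonempty.

### 2.1 Posets and Distributive Lattices

An *ideal* is a down-closed subset of $N$. The maximal and minimal elements of $X\subseteq N$ form the sets $\operatorname{Max}X$ and $\operatorname{Min}X$. We put ${\downarrow}e=\{x:x\preceq e\}$ and ${\uparrow}e=\{x:x\succeq e\}$. The reversed poset is $P^{op}$. An interval $[R,T]$ of $\mathcal D(P)$ is identified with the lattice of ideals of $T\setminus R$.

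For ideals $B,B'$, no element of $B\setminus B'$ is comparable to an element of $B'\setminus B$. Moreover, $\operatorname{Max}(B\setminus B')\subseteq\operatorname{Max}B$ and $\operatorname{Min}(B'\setminus B)\subseteq\operatorname{Min}(N\setminus B)$.

Following [9], a real-valued $f$ is *DR-submodular* if

$$f(S+x)-f(S)\ge f(T+y)-f(T)$$

for all ideals $S\subseteq T$ and all $x\in\operatorname{Min}(N\setminus S)$, $y\in\operatorname{Min}(N\setminus T)$ with $x\preceq y$.

### 2.2 Poset Matroids

A *poset matroid* is a nonempty family $\mathcal F\subseteq\mathcal D(P)$ of *independent* ideals with two properties.

- **(M1)** Every ideal contained in an independent ideal is independent.
- **(M2)** If $S,T\in\mathcal F$ and $|S|<|T|$, then $S+e\in\mathcal F$ for some $e\in T\setminus S$.

The function $\delta_{\mathcal F}$ is $0$ on $\mathcal F$ and $-\infty$ elsewhere. A *basis* of an ideal $T$ is a maximal independent ideal inside $T$. All bases of $T$ have the same size $r(T)$. For ideals $S\subseteq T$ and $S+e$ with $e\notin T$,

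$$0\le r(T+e)-r(T)\le r(S+e)-r(S)\le1. \tag{1}$$

For the middle inequality, extend a basis of $S$ to a basis of $T$, and then to a basis of $T+e$. If the last step adds $e$, intersect the result with $S+e$.

### 2.3 M-concave Functions

Let $B,B'$ be ideals, $X=B\setminus B'$ and $Y=B'\setminus B$. An *exchange* for $(B,B')$ is a tuple $(x,x',y,y')$ with

$$x\in\operatorname{Max}X,\quad x'\in\operatorname{Min}X,\quad x'\preceq x,\qquad y\in\operatorname{Min}Y,\quad y'\in\operatorname{Max}Y,\quad y\preceq y'.$$

Then $B-x+y$ and $B'+x'-y'$ are ideals. The exchange is *good* for a function $\omega$ if

$$\omega(B)+\omega(B')\le\omega(B-x+y)+\omega(B'+x'-y'). \tag{2}$$

In that case $(y',y,x',x)$ is a good exchange for $(B',B)$.

**Definition 1.** A function $\omega$ on $\mathcal D(P)$ is *M-concave* if all members of $\operatorname{dom}\omega$ have the same size and any two distinct members have a good exchange.

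For a function $f$ on $\mathcal D(P)$, add to $P$ a disjoint chain of *dummies* $z_1\prec\dots\prec z_n$. The *lift* of an ideal $S$ is $\hat S=S\cup\{z_1,\dots,z_{n-|S|}\}$. Put $\hat f(\hat S)=f(S)$, and let $\hat f$ be $-\infty$ on all other ideals. We call $f$ *M$^\natural$-concave* if $\hat f$ is M-concave.

Explicitly, $f$ is M$^\natural$-concave if all distinct $S,T\in\operatorname{dom}f$ with $|S|\ge|T|$ satisfy one of the following.

- The pair $(S,T)$ has a good exchange.
- We have $|S|>|T|$, and there is a *good transfer*: elements $x\in\operatorname{Max}(S\setminus T)$ and $x'\in\operatorname{Min}(S\setminus T)$ with $x'\preceq x$ and $f(S)+f(T)\le f(S-x)+f(T+x')$.

For antichains and disjoint chains, these are the usual notions for sets and integer vectors [16], by Lemma 4 below.

**Lemma 2.** *Both classes are closed under adding consistent weights and under restriction to an interval that meets the domain. If $\omega$ is M-concave, so is its dual $N\setminus B\mapsto\omega(B)$ on $\mathcal D(P^{op})$. The direct sum of M$^\natural$-concave functions on disjoint posets is M$^\natural$-concave.*

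*Proof.* Adding $w$ changes the slack of (2) by $w(x')-w(x)+w(y)-w(y')\ge0$. Exchanges and transfers stay between the intersection and the union of the two ideals. For the dual, use $(y,y',x,x')$.

For a direct sum of two functions, let $S=S_1\cup S_2$ and $T=T_1\cup T_2$. If $|S|>|T|$, use a component with $|S_i|>|T_i|$. If $|S|=|T|$, either some component has a good exchange, or the two components have good transfers in opposite directions. These combine to a good exchange. ∎

## 3 Maximizing One Function

*Greedy* starts from $S=\emptyset$. As long as some element of $\operatorname{Min}(N\setminus S)$ has positive gain, it adds one with the largest gain.

For a two-element poset $X$, we denote its minimal elements by $x_1,x_2$. If $X$ is a chain, then $x_1=x_2$. We use $y_1,y_2$ for a two-element poset $Y$ in the same way.

**Theorem 3.** *Let $f$ be a function on $\mathcal D(P)$ whose domain satisfies (M1). The following are equivalent.*

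*(a) $f$ is M$^\natural$-concave.*

*(b) Greedy maximizes $f+w$ for every consistent $w$ and every way of breaking ties.*

*(c) $\operatorname{dom}f$ is a poset matroid, and for all ideals $R\subset T$ with $X=T\setminus R$ of size two,*

$$f(T)+f(R)\le f(R+x_1)+f(R+x_2), \tag{3}$$

$$f(T)+f(R+y)\le\max_{i=1,2}\big(f(R+x_i+y)+f(R+x_{3-i})\big)\quad\text{for all } y\in\operatorname{Min}(N\setminus R)\setminus T. \tag{4}$$

### 3.1 Proof of Theorem 3

We first show that the exchange property is local and that one element of the exchange can be prescribed.

**Lemma 4.** *Let all members of $\operatorname{dom}\omega$ have the same size. Then $\omega$ is M-concave if and only if the following hold for all distinct $B,B'\in\operatorname{dom}\omega$, where $X=B\setminus B'$, $Y=B'\setminus B$ and $R=B\cap B'$.*

- **(C)** *$B-x+y\in\operatorname{dom}\omega$ for some $x\in\operatorname{Max}X$ and $y\in\operatorname{Min}Y$.*
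- **(L)** *If $|X|=2$, then $\omega(B)+\omega(B')\le\max_{i=1,2}\big(\omega(R+x_1+y_i)+\omega(R+x_2+y_{3-i})\big)$.*

*In that case there is a good exchange with any prescribed $x\in\operatorname{Max}X$, and there is one with any prescribed $y\in\operatorname{Min}Y$.*

*Proof.* Condition (L) says exactly that pairs with $|X|=2$ have a good exchange. So both conditions are necessary. Assume them and fix $x\in\operatorname{Max}X$.

We use (L) in the following form. Let $u\in\operatorname{Max}X$, $u'\in\operatorname{Max}(X-u)$, $v\in\operatorname{Min}Y$ and $v'\in\operatorname{Min}(Y-v)$. Put $\tilde u=u$ if $u'\prec u$, and $\tilde u=u'$ otherwise. Then there are $v_1,v_2\in\operatorname{Min}Y$ with

$$\omega(B)+\omega(B-u-u'+v+v')\le\omega(B-u+v_1)+\omega(B-\tilde u+v_2). \tag{5}$$

*Step 1: $B-x+y\in\operatorname{dom}\omega$ for some $y\in\operatorname{Min}Y$.* We use induction on $|X|$. By (C), some $B_1=B-u+v$ lies in the domain. If $u\ne x$, induction for $(B_1,B')$ gives $B_1-x+v'\in\operatorname{dom}\omega$. Then (5) with $u'=x$ shows that $\omega(B-x+v_2)$ is finite.

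*Step 2: If $\omega(B-x+y)\le\omega(B)$ for all $y\in\operatorname{Min}Y$, then $\omega(B'+x'-y')\ge\omega(B')$ for some $y'\in\operatorname{Max}Y$ and $x'\in\operatorname{Min}X$ with $x'\preceq x$.* This is immediate for $|X|=1$. Let $|X|\ge2$. If $X$ has a maximal element other than $x$, call it $u$ and put $u'=x$. Otherwise put $u=x$ and choose $u'\in\operatorname{Max}(X-x)$. In both cases $\tilde u=x$ and $u'\preceq x$.

Choose $v\in\operatorname{Min}Y$ to maximize the value of $B_1=B-u+v$. This value is finite by Step 1. The right side of (5) is at most $\omega(B_1)+\omega(B)$. Hence $\omega(B_1-u'+v')\le\omega(B_1)$ for all $v'\in\operatorname{Min}(Y-v)$. Apply induction to $(B_1,B')$ and $u'$. The claim follows, since $\operatorname{Min}(X-u)\subseteq\operatorname{Min}X$ and $\operatorname{Max}(Y-v)\subseteq\operatorname{Max}Y$.

*Step 3: the exchange.* Let $K$ exceed every difference of two finite values of $\omega$. For $y\in\operatorname{Min}Y$, put $q(y)=\omega(B-x+y)-\omega(B)$ if this is finite, and $q(y)=-K$ otherwise. Extend $q$ by zero on $X$ and by

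$$q(y')=\max\{q(y):y\in\operatorname{Min}Y,\ y\preceq y'\}\qquad(y'\in Y).$$

Then $-q$ is consistent on $X\cup Y$. So on $[R,B\cup B']$, the function $\omega-q$ satisfies (C), (L) and the hypothesis of Step 2. We obtain $x'$ and $y'$ with

$$\omega(B'+x'-y')+q(y')\ge\omega(B').$$

This forces $q(y')>-K$. Therefore $q(y')=\omega(B-x+y)-\omega(B)$ for some minimal $y\preceq y'$, and (2) holds.

Thus $\omega$ is M-concave. To prescribe $y$, apply the result to the dual of $\omega$. ∎

*Proof of Theorem 3.* (a)⇒(b). By Lemma 2 we may take $w=0$. We show that the current set $S$ always lies in a maximizer $O$. Suppose Greedy adds $x\notin O$. Apply Lemma 4 to the lifts of $S+x$ and $O$, with $x$ prescribed. Then $x'=x$. The first new ideal is the lift of $S$ or of some $S+y$, so its value is at most $f(S+x)$. The second is therefore the lift of a maximizer containing $S+x$.

When Greedy stops, choose a minimal maximizer $O\supseteq S$. If $O\ne S$, a good transfer gives

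$$f(O)+f(S)\le f(O-x)+f(S+x')\le f(O-x)+f(S),$$

which contradicts minimality.

For the other implications, consider an interval with bottom $R$ whose poset consists of disjoint chains. Weights that are constant on each chain are consistent, and so are their negatives. Adding them does not affect (3), (4) or (L). If $f$ is finite at $R$ and at all ideals $R+e$ of the interval, we may therefore *normalize* these values to zero.

(b)⇒(c). Property (b) passes to every interval $[R,T]$ with $R\in\operatorname{dom}f$. To see this, give $R$ very large weights and $N\setminus T$ very negative weights.

For (M2), let $S,T\in\operatorname{dom}f$ with $|S|<|T|$, and work in $[S\cap T,S\cup T]$. Give weight $(n+1)K$ to each element of $S\setminus T$ and $nK$ to each element of $T\setminus S$, with $K$ large. Greedy first reaches $S$. Since $T$ is better, Greedy must then add an element of $T\setminus S$.

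For (3) and (4), we may assume that the left side is finite. Normalize on $[R,T]$ or $[R,T+y]$, respectively. With zero weights Greedy stops at $R$, so $f(T)\le0$. This is (3). If (4) fails, choose $t$ with

$$0\le-f(T)<t<-\max_if(R+x_i+y).$$

With all weights equal to $t$, Greedy may add $y$, and it then stops with value $t$. But $T$ has value $2t+f(T)>t$.

(c)⇒(a). We check (C) and (L) for the lifts of distinct $S,T\in\operatorname{dom}f$. If $|S|<|T|$, then (C) is (M2). Otherwise delete from $S$ an element of $\operatorname{Max}(S\setminus T)$, and apply (M2) afterwards if $|S|=|T|$.

For (L), put $R=S\cap T$, $X=S\setminus T$ and $Y=T\setminus S$. By symmetry let $|X|=2\ge|Y|$. The cases $|Y|=0$ and $|Y|=1$ are (3) and (4).

For $|Y|=2$, normalize and assume $f(S)\ge f(T)$. By (4), the $2\times2$ matrix $(f(R+x_i+y_j))_{i,j}$ has an entry of at least $f(S)$ in each column. It also has an entry of at least $f(T)$ in each row. If the two column entries lie in different rows, they form a diagonal. Otherwise one of them forms a diagonal with the entry chosen in the other row. In both cases this diagonal has sum at least $f(S)+f(T)$. ∎

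### 3.2 Examples

*Poset matroids.* The function $\delta_{\mathcal F}$ satisfies (c), since (3) follows from (M1), and (4) from (M1) and (M2). Hence $\delta_{\mathcal F}+w$ is M$^\natural$-concave for consistent $w$.

*Young diagrams.* Let $P$ be a disjoint union of two-dimensional grids, so that ideals are tuples of Young diagrams. Take a real-valued M$^\natural$-concave set function that is invariant under permuting the rows and the columns of each grid. Its restriction to $\mathcal D(P)$ satisfies (c).

Indeed, only the case of a chain $X$ needs an argument. Then $X$ consists of two adjacent cells, say in columns $j$ and $j+1$. Swapping these columns interchanges the two cells and fixes $R$ and $y$. So (3) and (4) follow from their versions for sets. This class contains symmetric M$^\natural$-concave functions of the row lengths, and also those of the column lengths. Theorem 5 below maximizes the sum of one of each kind.

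*Links.* Let $\bar e$ be the copy of $e$ in a disjoint copy of $P^{op}$. The *link* of $P$ is $0$ on the ideals $S\cup\overline{N\setminus S}$ with $S\in\mathcal D(P)$, and $-\infty$ elsewhere. It is M-concave. If $S\setminus T\ne\emptyset$, choose $x\in\operatorname{Max}(S\setminus T)$ and $x'\in\operatorname{Min}(S\setminus T)$ with $x'\preceq x$. Then $(x,x',\bar x,\bar x')$ is a good exchange.

Finally, every real-valued M$^\natural$-concave $f$ is DR-submodular. Given $S,T,x,y$ as in the definition, put $S'=(T+y)\setminus{\uparrow}x\supseteq S$. The only minimal element of $(T+y)\setminus S'$ is $x$. Apply Lemma 4 to the lifts of $T+y$ and $S'$, prescribing the deletion of $y$. This gives

$$f(T+y)-f(T)\le f(S'+x)-f(S')\le f(S+x)-f(S),$$

where the second inequality follows by repeated use of (3).

## 4 Maximizing a Sum of Two Functions

**Theorem 5.** *Let $f_1,f_2$ be M$^\natural$-concave on $\mathcal D(P)$, and let $S\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$. The following are equivalent.*

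*(a) $S$ maximizes $f_1+f_2$.*

*(b) No ideal $T$ for which $S\triangle T$ is an antichain has a larger value of $f_1+f_2$.*

*(c) For some $\pi\in\mathbb R^N$, the ideal $S$ maximizes both $f_1-\pi$ and $f_2+\pi$.*

*If the finite values of $f_1,f_2$ are integers, $\pi$ can be chosen integral. Given one ideal in both domains, a maximizer and $\pi$ can be computed with $O(n^3)$ oracle calls and $O(n^4)$ arithmetic operations.*

In particular, whenever the domains meet,

$$\max(f_1+f_2)=\min_{\pi\in\mathbb R^N}\big(\max(f_1-\pi)+\max(f_2+\pi)\big).$$

### 4.1 Proof of Theorem 5

We work with M-concave functions $\omega_1,\omega_2$ and apply the results to the lifts at the end. Fix an ideal $B$ in both domains. Put $U=\operatorname{Max}B$ and $V=\operatorname{Min}(N\setminus B)$. For $x\in U$ and $y\in V$ with $x\not\prec y$, let

$$a_i(x,y)=\omega_i(B-x+y)-\omega_i(B).$$

The *exchange graph* $G(B)$ has vertex set $U\cup V$. It has an arc $y\to x$ of *type 1* and weight $a_1(x,y)$, and an arc $x\to y$ of *type 2* and weight $a_2(x,y)$, whenever the respective weight is finite. Comparable vertices are not adjacent. Paths and cycles are directed and simple, and a cycle may have two arcs.

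A *potential* is a function $p$ such that every arc $u\to v$ has weight at most $p(u)-p(v)$. A potential exists if and only if there is no positive cycle. It can be chosen integral if the weights are.

To extend functions from $U\cup V$ to $N$, define

$$\Gamma(e)=\begin{cases}U\cap{\uparrow}e,&e\in B,\\ V\cap{\downarrow}e,&e\notin B,\end{cases}\qquad p^{\max}(e)=\max_{v\in\Gamma(e)}p(v),\qquad p^{\min}(e)=\min_{v\in\Gamma(e)}p(v).$$

These extensions need not be consistent. Nevertheless, each of them turns local optimality into global optimality.

**Lemma 6.** *Let $\omega$ be M-concave and $B\in\operatorname{dom}\omega$. Suppose that $\omega(B-x+y)-\omega(B)\le p(y)-p(x)$ for all $x\in U$ and $y\in V$ with $x\not\prec y$. Then $B$ maximizes both $\omega-p^{\max}$ and $\omega-p^{\min}$.*

*Proof.* Let $B'\ne B$ lie in the domain, with $X=B\setminus B'$ and $Y=B'\setminus B$. Note that $\Gamma(e)\subseteq\operatorname{Max}X$ for $e\in X$, and $\Gamma(e)\subseteq\operatorname{Min}Y$ for $e\in Y$.

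For $\pi=p^{\max}$, use Lemma 4 to take a good exchange in which $x$ maximizes $p$ on $\operatorname{Max}X$. Then $\pi(x')=p(x)$ and $\pi(y')\ge p(y)$.

For $\pi=p^{\min}$, take a good exchange in which $y$ minimizes $p$ on $\operatorname{Min}Y$. Then $\pi(y')=p(y)$ and $\pi(x')\le p(x)$.

In both cases $B''=B'+x'-y'$ satisfies

$$\omega(B')-\omega(B'')\le\omega(B-x+y)-\omega(B)\le p(y)-p(x)\le\pi(y')-\pi(x').$$

So $(\omega-\pi)(B')\le(\omega-\pi)(B'')$. Since $B''$ is closer to $B$, induction on $|X|$ completes the proof. ∎

If $p$ is a potential of $G(B)$, the lemma applies to $(\omega_1,p)$ and to $(\omega_2,-p)$. Since $(-p)^{\min}=-p^{\max}$, we conclude that

$$B\text{ maximizes }\ \omega_1-p^{\max},\quad\omega_2+p^{\max},\quad\text{and hence }\ \omega_1+\omega_2. \tag{6}$$

It remains to make use of positive cycles. If a cycle contains $x\prec y$, exchanging along it does not give an ideal. The next lemma controls such pairs.

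**Lemma 7.** *Let $Q$ be a path in $G(B)$, in either direction, between $x\in U$ and $y\in V$ with $x\prec y$. Let $Q'$ be the path obtained by deleting both ends.*

*(i) If the ends of $Q'$ are incomparable, one arc closes $Q'$ to a cycle at least as heavy as $Q$.*

*(ii) If the ends of $Q'$ are comparable, $Q'$ is at least as heavy as $Q$.*

*(iii) If the vertices of $Q'$ induce no positive cycle, the weight of $Q$ is at most zero.*

*Proof.* The path $Q$ has odd length at least three, so its first and last arcs have the same type $i$. They join $x$ to some $v\in V$ and $y$ to some $u\in U$, where $u,v$ are the ends of $Q'$.

Apply (L) to $B-x+v$ and $B-u+y$. Their intersection is $B-x-u$, and their differences are $\{u,v\}$ and the chain $\{x,y\}$. Thus

$$\omega_i(B-x+v)+\omega_i(B-u+y)\le\begin{cases}\omega_i(B)+\omega_i(B-u+v),&u\not\prec v,\\ 2\,\omega_i(B),&u\prec v.\end{cases}$$

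In the first case $a_i(x,v)+a_i(u,y)\le a_i(u,v)$, and the type $i$ arc between $u$ and $v$ leads from the last vertex of $Q'$ to its first. In the second case $a_i(x,v)+a_i(u,y)\le0$. This proves (i) and (ii). Part (iii) follows by induction on the length of $Q$. ∎

For a set $A$ of arcs, let $B\triangle A$ be the symmetric difference of $B$ and the set of their endpoints.

**Lemma 8.** *Let $H$ be an induced subgraph of $G(B)$ that has a positive cycle. Suppose that a vertex $s$ lies on all positive cycles of $H$. Among the cycles of $H$ of maximum weight $\gamma$, let $C$ have the fewest arcs. Then the vertices of $C$ form an antichain. Moreover, for every set $A$ of type $i$ arcs of $C$,*

$$\omega_i(B\triangle A)=\omega_i(B)+\operatorname{weight}(A).$$

*In particular, passing from $B$ to $B\triangle C$ increases $\omega_1+\omega_2$ by $\gamma$.*

*Proof.* A comparable pair on $C$ splits $C$ into two paths. If the pair contained $s$, both paths would have weight at most zero by Lemma 7(iii). So $s$ belongs to no such pair.

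Suppose a comparable pair exists. Choose it so that the path $Q$ containing $s$ is as short as possible. The other path has weight at most zero, so $Q$ has weight at least $\gamma$. The inner path $Q'$ still contains $s$, so its ends are incomparable by the choice of $Q$. Lemma 7(i) now gives a shorter cycle in $H$ of weight at least $\gamma$, a contradiction.

Hence the vertices of $C$ form an antichain. For the rest of the proof we restrict to the Boolean interval of ideals that agree with $B$ outside $C$.

Subtract $\gamma$ from the weights of the type 1 arcs at $s$. Every cycle through $s$ uses exactly one of them, so no positive cycle remains. Take a potential $p$ for the new weights, and call an arc *tight* if its inequality holds with equality. All arcs of $C$ are tight.

Write $C$ as $s=v_0\to v_1\to\dots\to v_{2k}=s$. There is no tight arc $v_a\to v_b$ with $b>a+1$, since it would give a shorter cycle of original weight $\gamma$.

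Put $p_2=-p$. Let $p_1$ agree with $p$, except that $p_1(s)=p(s)+\gamma$ if $s\in V$, and $p_1(s)=p(s)-\gamma$ if $s\in U$. Then $a_i(x,y)\le p_i(y)-p_i(x)$, with equality exactly for the tight arcs of type $i$. The function $\varphi=\omega_i-p_i$ is M-concave, because all weights on an antichain are consistent. By Lemma 6, $B$ maximizes $\varphi$.

We show by induction on $|A|$ that $B\triangle A$ also maximizes $\varphi$. This gives the claimed equation. For $A\neq\emptyset$, let $\alpha$ be the first arc of $A$ along $C$ if $i=1$, and the last if $i=2$. Let $x\in U$ and $y\in V$ be its endpoints. As there are no tight shortcuts, no tight arc of type $i$ joins $y$ to an endpoint of $A-\alpha$.

Both $B_1=B-x+y$ and $B_2=B\triangle(A-\alpha)$ maximize $\varphi$. By Lemma 4, there is $u\in B_1\setminus B_2$ such that $B_2-x+u$ and $B_1+x-u$ are maximizers. If $u\ne y$, the latter ideal is $B-u+y$, which gives a tight arc that we have excluded. So $u=y$, and $B_2-x+y=B\triangle A$ is a maximizer. ∎

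If $G(B)$ has a positive cycle, Lemma 8 applies to a minimal induced subgraph containing one, with any of its vertices as $s$. Together with (6), this shows that

$$B\text{ maximizes }\omega_1+\omega_2\iff G(B)\text{ has no positive cycle.} \tag{7}$$

The algorithm maintains an optimum on a growing interval.

> **Algorithm 1: Intersection on a growing interval**
>
> **Input:** M-concave $\omega_1,\omega_2$ and an ideal $B$ in both domains.
>
> **Output:** A maximizer of $\omega_1+\omega_2$.
>
> 1. Set $I=J=B$.
> 2. While $(I,J)\ne(\emptyset,N)$:
>    - Add some $s\in\operatorname{Min}(N\setminus J)$ to $J$, or delete some $s\in\operatorname{Max}I$ from $I$.
>    - Build the exchange graph of $B$ for the restrictions to $[I,J]$.
>    - If it has a positive cycle, take a heaviest cycle $C$ with the fewest arcs, and set $B=B\triangle C$.
> 3. Return $B$.

We claim that $B$ is optimal on $[I,J]$ after every iteration. The new exchange graph without $s$ is the exchange graph of $B$ on the previous interval. By (7), all positive cycles therefore pass through $s$. If there are none, $B$ stays optimal. Otherwise, by Lemma 8, the update gains the maximum cycle weight $\gamma$.

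No ideal of the new interval gains more. To see this, penalize $\omega_1$ by $\gamma$ on all ideals that differ from $B$ at $s$. If $s$ was added to $J$, this puts weight $-\gamma$ on a maximal element of $J\setminus I$. If $s$ was deleted from $I$, then up to a constant it puts weight $+\gamma$ on a minimal element. Both weights are consistent. The penalized graph has no positive cycle, so by (7) $B$ is optimal for the penalized problem. This proves the claim.

Each of the $O(n)$ iterations uses $O(n^2)$ oracle calls. To find $C$, split $s$ into a source and a sink. The resulting graph has no positive cycle, so Bellman–Ford finds a heaviest path with the fewest arcs in $O(n^3)$ steps.

Finally, take $\omega_i=\hat f_i$ and $B=\hat S$ in Theorem 5. The implications (c)⇒(a)⇒(b) are immediate. If (b) holds, Lemma 8 shows that $G(B)$ has no positive cycle.

The graph contains one dummy or two consecutive dummies. In the second case, join them by arcs of weight zero in both directions. By Lemma 7(iii), this creates no positive cycle. After adding a constant to a potential, we obtain that

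$$G(\hat S)\text{ has a potential }p\text{ that vanishes on its dummy vertices.} \tag{8}$$

This potential can be found in $O(n^3)$ steps and is integral for integral data. The extension $p^{\max}$ vanishes on all dummies, so (6) gives (c). This proves Theorem 5. ∎

### 4.2 Trading Networks with Prerequisites

Consider a loopless directed graph in which each arc $a$ carries a poset $P_a$ on a set $N_a$ of contracts. A *trade* selects an ideal $S_a$ on every arc. A node $v$ then holds $S_a$ for each entering arc and $N_a\setminus S_a$ for each leaving arc. This holding is an ideal of the disjoint union of the posets $P_a$ for entering arcs and $P_a^{op}$ for leaving arcs. Let $f_v$ be a valuation on these ideals.

**Corollary 9.** *Let all $f_v$ be M$^\natural$-concave, and let a trade be given at which they are finite. In strongly polynomial time one can find a trade maximizing $\sum_vf_v$, and a price for each contract, with the following property. At every node $v$, the trade maximizes $f_v$ plus revenue minus expenditure over all choices of ideals on the incident arcs.*

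*Proof.* Apply Theorem 5 to the direct sum of the $f_v$ and the direct sum of the links of the $P_a$. Under the resulting $\pi$, every node acts optimally if the buyer of $e$ pays $\pi(e)$ and the seller receives $\pi(\bar e)$. Moreover, $S_a$ maximizes $\sum_{e\in S}(\pi(e)-\pi(\bar e))$ over $S\in\mathcal D(P_a)$. Adding this function to the buyer's objective preserves optimality and changes the buyer's price to $\pi(\bar e)$. ∎

### 4.3 Difficulties in Reducing to Set Functions

*The splitting cannot always be consistent.* Let $P$ have the relations $x\prec a$ and $x\prec b$. Let $\mathcal F_1$ and $\mathcal F_2$ consist of the ideals inside $\{x,a\}$ and $\{x,b\}$, respectively, and let $w\equiv1$. The optimum is $\{x\}$. Two consistent functions with sum $w$ are constants $c$ and $1-c$. But $\{x\}$ is optimal for the first over $\mathcal F_1$ only if $c=0$, and for the second over $\mathcal F_2$ only if $c=1$.

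*Rank inequalities for ideals do not suffice.* In the same example, $(\frac12,\frac12,\frac12)$ respects the order and satisfies $z(T)\le r_i(T)$ for all ideals $T$. Its value is $\frac32$.

*Prerequisites cannot be repaired afterwards.* One might hope to extend every poset matroid to an ordinary matroid in which replacing an element by an unused smaller one preserves independence. For the poset above, consider the ideals $S\cup\bar T$ of $P\sqcup P^{op}$ with $S\cap T=\emptyset$. They form a poset matroid, whose bases are the domain of the link.

In such an extension, $\{x,a,\bar a\}$ would be dependent, and hence so would $\{b,a,\bar a\}$. As $\{x,a,b\}$ is independent, $\bar a$ would be parallel to $a$. Likewise $\bar b$ would be parallel to $b$. Since $\{\bar x,\bar a,\bar b\}$ is independent, so is $\{\bar x,a,b\}$. Replacing $\bar x$ by $\bar a$ gives a contradiction.

## 5 Two Poset Matroids: Algorithms

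Throughout this section, $\mathcal F_1,\mathcal F_2$ are poset matroids on the same poset, given by independence oracles.

### 5.1 Weighted intersection and a linear description

For a poset matroid $\mathcal F$ and an ideal $T$, define the *span* and the *coloops* of $T$ by

$$\operatorname{sp}(T)=T\cup\{e\notin T: r(T\cup{\downarrow}e)=r((T\cup{\downarrow}e)-e)\},$$

$$\operatorname{co}(T)=\{e\in T: r((T\setminus{\uparrow}e)+e)>r(T\setminus{\uparrow}e)\}.$$

Let $K(\mathcal F)$ be the set of $z\in\mathbb R^N$ satisfying

$$0\le z\le1,\qquad z(\operatorname{sp}(T))\le r(T),\qquad z(T\setminus\operatorname{co}(T))\le r(T)-|\operatorname{co}(T)|\qquad(T\in\mathcal D(P)). \tag{9}$$

These inequalities hold for the incidence vector of every $J\in\mathcal F$. Indeed, adding elements along a linear extension and using (1) gives

$$|J|\le r(T\cup J)\le r(T)+|J\setminus\operatorname{sp}(T)|,\qquad r(T)\ge|J\cap T|+|\operatorname{co}(T)\setminus J|.$$

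A dependent ideal violates the span inequality for itself. When $P$ is an antichain, $K(\mathcal F)$ is the matroid polytope.

**Theorem 10.** *Let $w$ be consistent. A heaviest ideal $S\in\mathcal F_1\cap\mathcal F_2$ can be found in strongly polynomial time, and*

$$w(S)=\max\{w^\top z:z\in K(\mathcal F_1)\cap K(\mathcal F_2)\}.$$

*If $w$ is integral, the dual of this linear program, written with the systems (9), has an integral optimal solution.*

*Proof.* Apply Theorem 5 to $f_1=\delta_{\mathcal F_1}+w$ and $f_2=\delta_{\mathcal F_2}$, starting from $\emptyset$. This finds $S$. It remains to write $w$ as a nonnegative combination of left sides of valid inequalities that are tight at $S$.

Take $p$ from (8), and extend $w$ by zero on the dummies. Put $p_1=w-p$ and $p_2=p$ on the vertices of $G(\hat S)$. Then $p_i(y)\le p_i(x)$ whenever $\hat S-x+y$ is the lift of a member of $\mathcal F_i$. Exchanging $x\in\operatorname{Max}S$ for a dummy shows that $p_i(x)\ge0$.

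Let $w_1=\max(p_1^{\min},0)$ and $w_2=\max(p_2^{\max},0)$. For $e\in S$, choose $x\in\Gamma(e)$ maximizing $p_2$. Then $w_1(e)+w_2(e)\le w(x)\le w(e)$. For $e\notin S$, choose $y\in\Gamma(e)$ minimizing $p_1$. Then $w_1(e)+w_2(e)\ge w(y)\ge w(e)$. So $w-w_1-w_2$ is a nonnegative combination of the bounds $z_e\le1$ for $e\in S$ and $-z_e\le0$ for $e\notin S$.

Each $w_i$ is a nonnegative combination of the indicators of its level sets $W=\{e:w_i(e)>t\}$ with $t\ge0$. Fix $i$ and $t$, and let $q$ be the indicator of $p_i>t$. Lemma 6 applies to $\hat\delta_{\mathcal F_i}$ and $-q$. The indicator of $W$ is $q^{\min}$ if $i=1$, and $q^{\max}$ if $i=2$. Hence

$$|J\cap W|\le|S\cap W|\qquad\text{for all }J\in\mathcal F_i. \tag{10}$$

We show that $z(W)\le|S\cap W|$ is a sum of inequalities from (9).

Let $i=1$. Then $A=S\setminus W$ and $T=S\cup W$ are ideals, and $W=T\setminus A$. By (10), $r_1(T)=|S|$ and every basis of $T$ contains $A$. For $e\in A$, extend a basis of $T\setminus{\uparrow}e$ to a basis of $T$, and intersect it with $(T\setminus{\uparrow}e)+e$. This shows that $e\in\operatorname{co}_1(T)$. Therefore

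$$z(W)\le z(T\setminus\operatorname{co}_1(T))+|\operatorname{co}_1(T)\setminus A|\le|S|-|A|=|S\cap W|.$$

Let $i=2$. Then $A=S\cap W$ is an ideal. If some $e\in W$ were outside $\operatorname{sp}_2(A)$, a basis of $A\cup{\downarrow}e$ extending $A$ would contain $e$ and violate (10). Therefore

$$z(W)\le z(\operatorname{sp}_2(A))\le|A|=|S\cap W|.$$

This gives a dual solution of value $w(S)$. If $w$ is integral, we take $p$ integral, and then all multipliers are integers. ∎

Consistency cannot be dropped. As in the reduction in [9], place every edge of a graph above its two endpoints. Give the edges weight one and the vertices weight zero. For $k\ge2$, an ideal of size at most $k+\binom k2$ and weight at least $\binom k2$ exists exactly when the graph has a $k$-clique.

### 5.2 Monotone DR-submodular maximization

**Theorem 11.** *Let $f$ be nonnegative, monotone and DR-submodular. For every integer $\ell\ge1$, one can find with $n^{O(\ell)}$ operations and oracle calls an ideal $S\in\mathcal F_1\cap\mathcal F_2$ such that $f(O)\le(2+2/\ell)f(S)$ for all $O\in\mathcal F_1\cap\mathcal F_2$.*

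*Proof.* Let $\mu$ be the largest value of $f(\{e\})-f(\emptyset)$ over common independent singletons. By DR-submodularity, every feasible ideal has value at most $f(\emptyset)+n\mu$. If there is no such singleton or $\mu=0$, return $\emptyset$.

Otherwise start from the best singleton and put $\eta=\mu/(\ell n)$. As long as possible, move to a feasible ideal that gains more than $\eta$, adding at most $\ell$ elements and deleting at most $\ell+1$. There are at most $\ell n^2$ moves. Let $S$ be the result, and put $X=S\setminus O$ and $Y=O\setminus S$.

Fix a maximal chain of ideals from $S\cap O$ through $S$ to $S\cup O$. Let $m(e)\ge0$ be the gain of $e$ along this chain. By DR-submodularity, $m$ is consistent on $X\cup Y$. For $A\subseteq\operatorname{Max}X$ and $D\subseteq\operatorname{Min}Y$, we also have

$$f((S\setminus A)\cup D)\ge f(S)-m(A)+m(D). \tag{11}$$

To see this, delete $A$ in reverse chain order and then add $D$ in chain order.

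Let $w=(1+1/\ell)m$ on $X$ and $w=m-\eta$ on $Y$. These weights are consistent. We claim that $w(Y)\le w(X)$.

Suppose not. Then $S$ is not a heaviest common independent ideal in $[S\cap O,S\cup O]$. By (7), the lifted problem on this interval has a positive cycle as in Lemma 8, say

$$y_1\to x_1\to y_2\to\dots\to x_k\to y_1.$$

Put $m=w=0$ on the dummies. If $k\le\ell$, let $D$ consist of all $y_j$ and $A$ of all $x_j$. Then $w(D)>m(A)$. If $k>\ell$, consider, with indices modulo $k$,

$$D_j=\{y_j,\dots,y_{j+\ell-1}\},\qquad A_j=\{x_{j-1},\dots,x_{j+\ell-1}\}.$$

The sum $\sum_j(w(D_j)-m(A_j))$ is $\ell$ times the weight of the cycle. So some pair $(D,A)=(D_j,A_j)$ has $w(D)>m(A)$.

In both cases $A$ contains both cycle neighbours of every element of $D$. For $i=1,2$, apply Lemma 8 to the type $i$ arcs of the cycle at $D$, and then use (M1). This shows that $(S\setminus A)\cup D$, with dummies discarded, is feasible. Since $w(D)>0$, the set $D$ contains an element that is not a dummy. By (11) the move gains more than $\eta$, a contradiction.

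It follows that

$$f(O)\le f(S)+m(Y)\le f(S)+(1+1/\ell)\,m(X)+n\eta\le(2+2/\ell)f(S),$$

because $m(X)\le f(S)$ and $\mu\le f(S)$. ∎

## 6 Beyond Distributive Lattices: Hardness

An *antimatroid* is a union-closed family $\mathcal L$ of sets in which every nonempty member can be reduced by one element within $\mathcal L$. The complements of its members form a *convex geometry*. The lattices $\mathcal D(P)$ are exactly the families that are of both kinds.

A *supermatroid* on $\mathcal L$ is a nonempty subfamily that is down-closed in $\mathcal L$, and whose maximal members inside any $T\in\mathcal L$ all have the same size [4]. On $\mathcal D(P)$, these are the poset matroids.

**Theorem 12.** *Finding a largest common member of two supermatroids on the same antimatroid is NP-hard. The same holds on convex geometries. In both cases, membership in the lattice and in the supermatroids can be tested in polynomial time.*

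*Proof.* We reduce from Exact Cover by 3-Sets, assuming that every point lies in some triple. For each triple $t$ and each $j\in\mathbb Z_3$, create a *pair* $\{x_{t,j},y_{t,j}\}$. Let $E$ be the union of these $m$ pairs. We define two partition matroids of rank $m$ on $E$.

- In $M_1$, the classes are $\{x_{t,j},y_{t,j+1}\}$, each with capacity one.
- In $M_2$, each point has a class of capacity one, consisting of the $x_{t,j}$ for which it is the $j$-th point of $t$. All $y_{t,j}$ form one further class, whose capacity is $m$ minus the number of points.

A common basis with one element from each pair contains $x_{t,j}$ exactly when it contains $x_{t,j+1}$. Such bases therefore correspond to exact covers.

In both constructions below, we define a family $\mathcal L$ and matroids $M_1',M_2'$, and we let $\mathcal F_i$ consist of the members of $\mathcal L$ that are independent in $M_i'$. To prove that $\mathcal F_i$ is a supermatroid, take $I\in\mathcal F_i$ and $T\in\mathcal L$ with $I\subseteq T$. Suppose $I+e$ is independent in $M_i'$ for some $e\in T\setminus I$. We show that $I$ can be extended within $\mathcal F_i$ and $T$. It then follows that the maximal members inside $T$ are bases of $T$ in $M_i'$.

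*Antimatroids.* For each $e\in E$, add two elements $e^1,e^2$. A set lies in $\mathcal L$ if it meets the pair of $e$ whenever it contains $e^1$ or $e^2$. Let $I$ be independent in $M_i'$ if $\{e\in E:e,e^i\in I\}$ is independent in $M_i$. This is a series extension of $M_i$, with the elements $e^{3-i}$ added as coloops. Its rank is $5m$.

If $I+e\notin\mathcal L$, then $e$ is a new element of a pair that $I$ misses. So $I$ contains no new element of that pair, while $T$ contains a member $x$ of the pair. Hence $I+x\in\mathcal F_i$.

A common member of size $5m$ is a basis of both matroids, so it contains all new elements. Its remaining $m$ elements form a common basis of $M_1,M_2$ that meets every pair. Conversely, every such basis gives a common member of size $5m$.

*Convex geometries.* For each pair $\{x,y\}$, add two elements $c^1,c^2$. A set lies in $\mathcal L$ if it contains $c^1$ and $c^2$ whenever it contains both $x$ and $y$. In $M_i'$, the elements $c^{3-i}$ are loops. A set without loops is independent if each $c^i$ in it can be replaced by an unused member of its pair so that the result is independent in $M_i$. By Rado's theorem this is a matroid, and independence can be tested by bipartite matching.

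If $I+e\notin\mathcal L$, then $e$ completes a pair $\{x,y\}$, so $c^i\in T$. Since $\{x,y,c^i\}$ is dependent, $c^i\notin I$. Replacing $c^i$ by $e$ shows that $I+c^i$ is independent, and hence $I+c^i\in\mathcal F_i$.

A common member contains no new element, and therefore at most one element of each pair. So a common member of size $m$ exists exactly when there is an exact cover. ∎

## References

[1] M. Barnabei, G. Nicoletti and L. Pezzoli. The symmetric exchange property for poset matroids. *Advances in Mathematics* 102, 1993.

[2] A. Dress and W. Terhalle. Well-layered maps: a class of greedily optimizable set functions. *Applied Mathematics Letters* 8, 1995.

[3] A. Dress and W. Wenzel. Valuated matroids: a new look at the greedy algorithm. *Applied Mathematics Letters* 3, 1990.

[4] F. Dunstan, A. Ingleton and D. Welsh. Supermatroids. In *Combinatorics (Oxford, 1972)*, 1972.

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

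[6] U. Faigle. Matroids on ordered sets and the greedy algorithm. *Annals of Discrete Mathematics* 19, 1984.

[7] A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms* 2, 1981.

[8] S. Fujishige, G. Koshevoy and Y. Sano. Matroids on convex geometries (cg-matroids). *Discrete Mathematics* 307, 2007.

[9] C. Gottschalk and B. Peis. Submodular function maximization over distributive and integer lattices. arXiv:1505.05423.

[10] J. Hatfield, S. Kominers, A. Nichifor, M. Ostrovsky and A. Westkamp. Stability and competitive equilibrium in trading networks. *Journal of Political Economy* 121, 2013.

[11] J. Lee, M. Sviridenko and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research* 35, 2010.

[12] T. Maehara and S. Nakashima. Rank axiom of modular supermatroids: a connection with directional DR submodular functions. arXiv:2009.00200.

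[13] T. Maehara, S. Nakashima and Y. Yamaguchi. Multiple knapsack-constrained monotone DR-submodular maximization on distributive lattice. arXiv:1907.04279.

[14] T. Mielikäinen and E. Ukkonen. The complexity of maximum matroid-greedoid intersection and weighted greedoid maximization. arXiv:cs/0405094.

[15] K. Murota. Valuated matroid intersection I: optimality criteria, and II: algorithms. *SIAM Journal on Discrete Mathematics* 9, 1996.

[16] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[17] U. Peled and M. Srinivasan. Poset matching: a distributive analog of independent matching. *Discrete Mathematics* 114, 1993.

[18] H. Reijnierse, A. van Gellekom and J. Potters. Verifying gross substitutability. *Economic Theory* 20, 2002.

[19] É. Tardos. An intersection theorem for supermatroids. *Journal of Combinatorial Theory, Series B* 50, 1990.
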